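# An Asymptotically Sharp Area Law for Filter Parametrization in Equivariant Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotation equivariant convolutions are commonly built by rotating one functional filter to $t$ orientations and sampling it on the square pixel grid. Ideally, such a parametrization represents discrete filters exactly and has an equivariance error that decays quickly with the mesh size $h$. We determine how large the functional filter must be to do both. We assume that $t\notin\{1,2,4\}$, that the filter is fixed in pixel units, and that the same filter computes off-grid outputs from the pixels. Let $N=t/\gcd(t,4)$. We prove that error $O(h^m)$ requires a mask of area $Nm(m+1)/2$, and that every larger mask of any shape suffices, in both cases up to a margin of $m\,t^{o(1)}$ pixels. The least filter radius is therefore $(1+o(1))\sqrt{Nm(m+1)/(2\pi)}$ as $t\to\infty$, uniformly in $m$. For circular masks, a margin of the same order also gives zero representation error at all $t$ orientations, subject only to necessary compatibility conditions. These optimal filters may change sign, and we do not bound their norms. We also construct nonnegative filters, with explicit error constants, of radius $O(m\,t^{7/8}\log^{1/8}t)$.

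## 1 Introduction

Edges and textures occur in images at every orientation, so it is natural to share convolution weights across rotations. Quarter turns only permute the entries of a filter [2]. For finer rotations, the usual method is filter parametrization: one learns a function on the plane, rotates it, and samples each rotated copy on the pixel grid [3], [4].

Xie, Zhao, Xu and Meng [1] observed that low-level vision asks two things of a parametrization. It should lose no discrete filters, and its equivariance should survive discretization. Their F-Conv represents every unrotated masked filter exactly. For a $p\times p$ filter, they bound the equivariance error by a multiple of $(p+1)^2h^2$.

The constant in that bound contains the Hessian of the filter. When a fixed $p\times p$ filter is used on finer and finer meshes, this Hessian grows like $h^{-2}$, and the bound does not decrease. This leaves a basic question. For $t$ orientations, how large must a functional filter be for its error to decay like $h^m$, and can zero representation error be retained?

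We answer this question for the rotation groups used in [1]. Throughout, $t\notin\{1,2,4\}$, $m\ge1$, and

$$N=\frac{t}{\gcd(t,4)},\qquad V=N\,\frac{m(m+1)}2,\qquad R_*=\sqrt{V/\pi},\qquad s=2^{\omega},$$

where $\omega$ is the number of distinct odd primes dividing $t$. Thus $s=t^{o(1)}$, and $s=1$ when $t$ is a power of two. The equivariance error is the one defined in Section 4. Our contributions are as follows.

1) We prove an area law. If a nonzero filter has error $O(h^m)$, then its support, thickened by $3ms$ pixels, has area at least $V$. Conversely, every bounded open set of area greater than $V$, thickened by $3ms$ pixels, carries such a filter with unit integral. The least radius is therefore $R_*+O(ms)$.

2) We determine exactly which banks of $t$ discrete filters are the rotated samples of one such function. For a bank of radius $R$, the function can have radius $\max(R,R_*)+O(ms)$. Zero representation error thus costs nothing to leading order.

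3) We construct nonnegative filters with error $O(h^m)$ and radius $O(m\,t^{7/8}\log^{1/8}t)$. The classical construction needs radius of order $mt$.

Section 2 reviews earlier work. Section 3 states the results on filters, and Section 4 translates them into statements about convolutions. Section 5 concludes. The proofs are in the supplementary material at the end.

## 2 Related Work and Prior Knowledge

### 2.1 Equivariant CNNs

Harmonic bases [3], [4] limit aliasing by discarding high angular frequencies. PDO-eConv [5] builds filters from differential operators and analyzes their discretization error. The error analysis of F-Conv [1] was extended to deep networks and arbitrary angles by Fu et al. [6], and to learnable transformations by Tan et al. [7]. These works give upper bounds on the error of particular constructions. Our concern is the best that any functional filter can do.

### 2.2 Prior Knowledge about Filters on Several Lattices

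On one lattice, approximation order is governed by the Strang–Fix conditions [8]. Blu, Thévenaz and Unser [9] described the one-dimensional kernels of a given order and least support.

On several lattices, the case $m=1$ is known as simultaneous tiling by a function, and it is the closest earlier work. Kolountzakis and Wolff [10] showed that a common tile of $N$ unimodular planar lattices with trivial pairwise intersections has diameter at least $c\sqrt N$. For rotated square lattices, convolving the unit cells gives diameter $O(N)$. Kolountzakis and Papageorgiou [11, Question 1] asked whether $o(N)$ is possible for some family with trivial pairwise intersections, and exhibited families for which tiles of nonzero integral need linear diameter. The case $m=1$ of Theorem 1 gives diameter asymptotic to $2\sqrt{N/\pi}$ for equally spaced rotations.

Equally spaced rotations are not a generic family, since their lattices inherit all linear relations among roots of unity. Our proofs use no genericity assumption and no Diophantine estimate. For general $m$, the area law resembles the theorem of Alexander and Hirschowitz [12] on generic multiple points, which we do not use.

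Several tools are borrowed. We use Ax's theorem on exponentials of power series [13], and the residue and Bézoutian method of division [14], [15]. Theorem 3 uses interpolation on separated sets in the manner of Ingham and Kahane [17], and the fourth-moment argument for the circle associated with Fefferman and Zygmund [18].

## 3 Filter Parametrization Framework

We measure filters in pixels and identify $\mathbb R^2$ with $\mathbb C$. The closed disc with centre $x$ and radius $R$ is $D(x,R)$, and $D_R=D(0,R)$. Area is written $|K|$, and $C$ denotes absolute constants. We use $\hat\varphi(\xi)=\int\varphi(x)e^{-2\pi i x\cdot\xi}dx$.

A *filter* is a continuous, compactly supported function $\varphi:\mathbb R^2\to\mathbb R$. It has radius $R$ if it is supported in $D_R$. Sampling its $t$ rotations on $\mathbb Z^2$ amounts to sampling $\varphi$ on the lattices

$$\Lambda_j=\zeta^j\,\mathbb Z[i],\qquad \zeta=e^{2\pi i/(4N)},\qquad 0\le j<N.$$

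Each $\Lambda_j$ is its own dual. Two of them meet only at $0$, because the only roots of unity in $\mathbb Q(i)$ are $\pm1,\pm i$. Put $Z=\bigcup_j\Lambda_j$.

**Order of a filter.** We say that $\varphi$ has *order $m$* if $\hat\varphi$ and all its derivatives of order less than $m$ vanish on $Z\setminus\{0\}$. Section 4 shows that this is equivalent to equivariance error $O(h^m)$.

**Remark 1.** *A filter has order $m$ if and only if, for every $j$ and every polynomial $q$ on $\mathbb R^2$ of degree less than $m$,*

$$\sum_{k\in\Lambda_j}(q\varphi)(x+k)=\int q\varphi\qquad\text{for all }x\in\mathbb R^2.\tag{1}$$

Indeed, the Fourier coefficients of the left side are the values of $\widehat{q\varphi}$ on $\Lambda_j$.

**Size of the mask.** Our main result is the following.

**Theorem 1.** *Let $\rho=3ms$.*

*(a) Every nonzero filter $\varphi$ of order $m$ satisfies $|\operatorname{supp}\varphi+D_\rho|\ge V$.*

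*(b) Let $K$ be a bounded open set with $|K|>V$. Then $K+D_\rho$ supports a $C^\infty$ filter of order $m$ with any prescribed real moments $\int x^\alpha\varphi$, $|\alpha|<m$.*

The threshold $V$ is the number of distinct rotated grids times the number of monomials of degree less than $m$. Taking $K$ to be a disc, we see that the infimal radius lies in $[R_*-\rho,R_*+\rho]$. This holds both for nonzero filters and for filters of unit integral. Moreover, $\rho/R_*\le3s\sqrt{2\pi/N}$, which tends to zero uniformly in $m$.

**Representation accuracy.** The $t$ discrete filters obtained from $\varphi$ are $k\mapsto\varphi(A^{-1}k)$, where $k\in\mathbb Z^2$ and $A$ runs through the rotations. Prescribing all of them means prescribing $\varphi$ on $Z$. Equation (1) restricts the possible values, and there is no other restriction.

**Theorem 2.** *Let $w:Z\to\mathbb R$ vanish outside $D_R$. There is a filter $\varphi$ of order $m$ with $\varphi|_Z=w$ if and only if, for each $|\alpha|<m$,*

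$$\sum_{k\in\Lambda_j}k^\alpha w(k)\quad\text{does not depend on }j.\tag{2}$$

*In that case, $\varphi$ can be chosen $C^\infty$, linear in $w$, and of radius $\max(R,R_*)+Cms$.*

Here $k^\alpha=k_1^{\alpha_1}k_2^{\alpha_2}$. Every finitely supported function on $\Lambda_0=\mathbb Z^2$ extends to a $w$ satisfying (2). To see this, let

$$\tau=\{a+ib:\ a,b\in\mathbb Z_{\ge0},\ a+b<m\}.$$

Interpolation by polynomials of degree less than $m$ is uniquely solvable on $\tau$. So for $j\ne0$, the required moments can be produced by values on $\zeta^j(1+\tau)\subset D_m$.

Theorem 2 therefore gives a linear parametrization of order $m$ that represents every unrotated discrete filter of radius $R$ exactly. It also leaves the rotated discrete filters free for the designer to choose, subject to (2).

**Nonnegative filters.** Theorems 1 and 2 give no bound on $\varphi$ between the sample points. With a larger mask, positivity is possible.

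**Theorem 3.** *There is a $C^\infty$ filter $\varphi\ge0$ of order $m$, with $\int\varphi=1$ and radius at most $Cm\,t^{7/8}(\log t)^{1/8}$.*

## 4 Equivariant Convolution Framework

### 4.1 Convolutions in the Continuous Domain

Let $S$ be the group of rotations by multiples of $2\pi/t$. As in [1], $\tilde A\in S$ acts on an image $r$ and on a feature map $e$ by

$$\pi_{\tilde A}[r](x)=r(\tilde A^{-1}x),\qquad \pi_{\tilde A}[e](x,A)=e(\tilde A^{-1}x,\tilde A^{-1}A).$$

At mesh size $h$, the continuous input layer is

$$\Psi[r](y,A)=\int\varphi(A^{-1}x)\,r(y-hx)\,dx.$$

It commutes exactly with these actions, as do the continuous intermediate and output layers [1].

### 4.2 Convolutions in the Discrete Domain

A discrete layer sees only pixel values. Using counting measure on the pixels in the three layers of [1] gives

$$\Psi_h[r](y,A)=\sum_{k\in\mathbb Z^2}\varphi\big(A^{-1}(y/h-k)\big)\,r(hk),$$

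$$\Phi_h[e](y,B)=\sum_{A\in S}\sum_{k\in\mathbb Z^2}\varphi_A\big(B^{-1}(y/h-k)\big)\,e(hk,BA),$$

$$\Upsilon_h[e](y)=\sum_{B\in S}\sum_{k\in\mathbb Z^2}\varphi_{out}\big(B^{-1}(y/h-k)\big)\,e(hk,B).$$

For $y\in h\mathbb Z^2$, these are the usual discrete convolutions. Rotating an output requires its values off the grid, and we take them from the same formulas. All our statements about equivariance error refer to this convention. Define

$$\varepsilon_h(r)=\sup_{A,\tilde A\in S,\ y\in h\mathbb Z^2}\Big|\Psi_h\big[\pi_{\tilde A}[r]\big](y,A)-\pi_{\tilde A}\big[\Psi_h[r]\big](y,A)\Big|.$$

The next result adapts the Strang–Fix argument [8] to this error.

**Theorem 4.** *For a filter $\varphi$, the following are equivalent:*

*(i) $\varphi$ has order $m$;*

*(ii) $\varepsilon_h(r)=O(h^m)$ as $h\to0$, for every $r\in C_c^\infty(\mathbb R^2)$;*

*(iii) $\varepsilon_h(r)=o(h^{m-1})$ as $h\to0$, for every $r\in C_c^\infty(\mathbb R^2)$.*

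*If their filters have order $m$, then $\Phi_h$ and $\Upsilon_h$ also have equivariance error $O(h^m)$ on smooth compactly supported inputs. If $\varphi\ge0$ has order $m$, integral $1$ and radius $R$, and $M$ bounds the $m$-th derivatives of $r$ in all unit directions, then $\varepsilon_h(r)\le4M(Rh)^m/m!$.*

In [1], filter size $p$ corresponds to radius $(p+1)/2$. Theorems 1 and 4 therefore show that the least size of a nonzero filter with error $O(h^m)$ is

$$p=\sqrt{\frac{2N\,m(m+1)}{\pi}}+O(ms).$$

When $4$ divides $t$, the leading term is $\sqrt{t\,m(m+1)/(2\pi)}$. In particular, for fixed $p$ and sufficiently large $t$, no nonzero filter has vanishing error as $h\to0$, whatever basis is used to parametrize it.

## 5 Conclusion

The filter size, the number of orientations and the order of the equivariance error are tied together by an area law. Above its threshold, high-order equivariance is compatible with zero representation error.

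The results have three limits. First, the leading term dominates the margin only for large $t$, so the exact optimum for a small group such as $t=8$ is not determined. Second, for nonnegative filters a gap remains between the exponents $1/2$ and $7/8$. Third, the lower bound concerns the support of a single function that is rotated and then sampled. It does not count nonzero discrete taps, and it does not apply to schemes that add a grid-aligned prefilter after the rotation.

## Supplementary Material

### A. Algebraic Preliminaries

Let $\Gamma=\mathbb Z[\zeta]=\sum_j\Lambda_j$. It is free abelian of some rank $n\ge4$. A subgroup of the plane of rank greater than two is not discrete, so its closure contains a line. If it is also invariant under multiplication by $i$, it is dense. Hence $\Gamma$ is dense, and so is $\Lambda_j+\Lambda_k$ for $j\ne k$.

The first lemma shows that, despite their relations, each lattice can be split off from almost all the others.

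**Lemma 1.** *For each $j$ there are a $\mathbb Z[i]$-linear projection $L_j:\Gamma\to\Lambda_j$ and a set $U_j\ni j$ of $s$ indices such that:*

- *$L_j$ vanishes on $\Lambda_k$ for $k\notin U_j$;*
- *$L_j$ maps $\Lambda_k$ isometrically onto $\Lambda_j$ for $k\in U_j$;*
- *the sum of the $\Lambda_k$, $k\in U_j$, is direct.*

*Proof.* By rotation it suffices to treat $j=0$. The ring $\Gamma$ is the tensor product of the rings $\mathbb Z[\theta]$, where $\theta=e^{2\pi i/\ell^b}$ and $\ell^b$ runs through the maximal prime powers dividing $4N$. Each $4N$-th root of unity is uniquely a product of powers of these $\theta$.

For $\ell=2$, take the coefficient of $1$ in the $\mathbb Z[i]$-basis $\{\theta^a:0\le a<2^{b-2}\}$. This functional fixes $\pm1,\pm i$ and kills the other powers of $\theta$.

For odd $\ell$, take the coefficient of $1$ in the $\mathbb Z$-basis $\{\theta^a:0\le a<d\}$, where $d=(\ell-1)\ell^{b-1}$. By the cyclotomic relation, this functional sends $1$ to $1$, sends $\theta^d$ to $-1$, and kills the other powers of $\theta$.

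Let $L_0$ be the tensor product of these functionals. It sends exactly $4s$ of the powers of $\zeta$ to $\{\pm1,\pm i\}$ and the rest to $0$. These $4s$ roots generate $s$ of the lattices. Their sum is direct because $1$ and $\theta^d$ are linearly independent in each odd factor. ∎

**The group ring.** Let $\mathcal R=\mathbb C[\Gamma]$ be the ring of finitely supported measures on $\Gamma$ under convolution. Write $[\gamma]$ for the unit mass at $\gamma$, and $P(\gamma)$ for the mass of $P$ at $\gamma$. This is a Laurent polynomial ring in $n$ variables. Put

$$I_j=\big(1-[\zeta^j],\ 1-[i\zeta^j]\big),\qquad I=\bigcap_jI_j^m,\qquad \Theta_j=\zeta^j\big(\tau+[0,1)^2\big).$$

The set $\Theta_j$ has area $m(m+1)/2$ and lies in $D_{m+1}$.

Since $\Gamma=\Lambda_j\oplus\ker L_j$, we can write $\mathcal R=\mathbb C[\ker L_j][X^{\pm1},Y^{\pm1}]$ with $I_j=(1-X,1-Y)$. Expanding at $X=Y=1$ gives three facts.

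- **(F1)** $I_j$ is prime of height two. If $PG\in I_j^m$ and $P\notin I_j$, then $G\in I_j^m$.
- **(F2)** $P\in I_j^m$ if and only if all moments of $P$ of degree less than $m$ vanish on each coset of $\Lambda_j$. In that case, $\hat P$ vanishes to order $m$ on $\Lambda_j$.
- **(F3)** Modulo $I_j^m$, each element of $\mathcal R$ has a unique representative supported in $\Theta_j$. The reduction takes place within cosets of $\Lambda_j$.

For (F3), note that each coset meets $\Theta_j$ in a translate of $\zeta^j\tau$.

**Counting.** Fix a basis of $\ker L_0$. Let $\Gamma_T$ consist of the elements whose component in $\ker L_0$ has all coordinates in $[-T,T]$. The image of $\ker L_0$ in $\mathbb R^2/\Lambda_0$ is dense, so Weyl's equidistribution theorem gives

$$\#(\Gamma_T\cap K)=(|K|+o(1))(2T)^{n-2}\tag{3}$$

for bounded $K$ whose boundary has area zero. For an arbitrary bounded open set, (3) holds with $\ge$. For a compact set, it holds with $\le$.

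Translations by a fixed finite subset of $\Gamma$ map $\Gamma_T$ into $\Gamma_{T+c}$. Here and in Section B, $c$ is independent of $T$.

**Lemma 2.** *Every bounded open set $K$ with $|K|>V$ supports a nonzero element of $I$.*

*Proof.* A measure on $\Gamma_T\cap K$ reduces modulo $I_j^m$ to a measure on $\Gamma_{T+c}\cap\Theta_j$. Membership in $I$ therefore imposes at most $(V+o(1))(2T)^{n-2}$ linear conditions. By (3), there are more unknowns than conditions when $T$ is large. ∎

**Lemma 3.** *Let $0\ne P\in I$. For each $j$ there is $P_j\in\mathcal R$, supported in $\operatorname{supp}P+D_{m(s-1)}$, with $P_j\notin I_j$ and $P_j\in I_k^m$ for all $k\ne j$.*

*Proof.* Let $P'\ne0$ be the restriction of $P$ to a level set of $L_j$. For $k\notin U_j$, this level set is a union of cosets of $\Lambda_k$, so $P'\in I_k^m$ by (F2). It meets each coset of $\Lambda_j$ once, so $P'\notin I_j$. Put

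$$W_j=\prod_{k\in U_j\setminus\{j\}}(1-[\zeta^k])^m,\qquad P_j=W_jP'.$$

None of the factors lies in the prime ideal $I_j$, and the other claims are immediate. ∎

Note that $P_jI_j^m\subset I$.

### B. Proof of Theorem 1(a)

**Step 1: from a filter to a finitely supported measure.** Let $\psi$ be an $m$-th finite difference of $\varphi$, with a nonzero step of length at most $1/(2m)$. Then $\psi\ne0$, and $\hat\psi$ vanishes to order $m$ on all of $Z$, including the origin. By (1), the moments of $\psi$ of degree less than $m$ vanish on every translate of every $\Lambda_j$. Put

$$K=\operatorname{supp}\psi+D_{1/2}\subset\operatorname{supp}\varphi+D_1.$$

We claim that $K$ supports a nonzero element of $I$. Suppose that it does not.

Call a function on $\Gamma$ a *test vector* if it equals a polynomial of degree less than $m$ on a set $(\gamma+\Lambda_j)\cap K$ and is zero elsewhere. Every linear combination $Q$ of test vectors satisfies

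$$\sum_\gamma Q(\gamma)\psi(\gamma+y)=0\qquad(|y|\le1/2).\tag{4}$$

By (F2) and our supposition, the restrictions of the test vectors to $\Gamma_T\cap K$ span all functions on that set. The test vectors that meet this set are supported in $\Gamma_{T+c}\cap K$, which has only $O(T^{n-3})$ more points. Their span thus has codimension $O(T^{n-3})$ among the functions on $\Gamma_{T+c}\cap K$.

Choose $u\in\mathbb R^2$ such that $\gamma\mapsto u\cdot\gamma$ is injective on $\Gamma$. Let $x_0$ maximize $u\cdot x$ on $\operatorname{supp}\psi$. The disc $D(x_0,1/4)\subset K$ contains on the order of $T^{n-2}$ points of $\Gamma_T$. Hence it supports a nonzero $Q$ satisfying (4).

Let $\gamma_0$ be the unique minimizer of $u\cdot\gamma$ on $\operatorname{supp}Q$. Choose $x$ with $\psi(x)\ne0$, so close to $x_0$ that $|x-x_0|\le1/4$ and

$$u\cdot(x+\gamma-\gamma_0)>u\cdot x_0\qquad\text{for all }\gamma\in\operatorname{supp}Q\setminus\{\gamma_0\}.$$

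For $y=x-\gamma_0$, the sum (4) has exactly one nonzero term. This contradiction proves the claim.

**Step 2: the area bound.** Apply Lemma 3 to the element just found. Consider the linear map

$$(G_0,\dots,G_{N-1})\mapsto\sum_jP_jG_j,\qquad \operatorname{supp}G_j\subset\Gamma_T\cap\Theta_j.$$

If the sum is zero, then $P_jG_j\in I_j^m$ for each $j$. Then $G_j\in I_j^m$ by (F1), and $G_j=0$ by (F3). The map is therefore injective.

Its domain has dimension $(V+o(1))(2T)^{n-2}$. Its values are supported in $\Gamma_{T+c}\cap(\operatorname{supp}\varphi+D_{ms+2})$. Since $ms+2\le\rho$, the count (3) gives the result. ∎

### C. Proof of Theorem 1(b)

Lemma 2 only yields filters of integral zero. To obtain a nonzero integral in essentially the same region, we start from a large filter and reduce it modulo $I$.

Let $\mathcal E$ be the ring of Fourier transforms of compactly supported distributions on $\mathbb R^2$. Let $\mathcal E_a$ correspond to supports in $D_a$. By the Paley–Wiener–Schwartz theorem, $\mathcal E_a$ consists of the entire functions on $\mathbb C^2$ bounded by a polynomial in $|z|$ times $e^{2\pi a|\operatorname{Im}z|}$. If the quotient of an element of $\mathcal E_a$ by a polynomial is entire, it lies in $\mathcal E_a$ [16, §7.3].

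We embed $\mathcal R$ in $\mathcal E$ by the Fourier transform, and write $\mathfrak m=z_1\mathcal E+z_2\mathcal E$.

**Lemma 4.** *Suppose $G_1\in\mathcal E_a$ and $G_2\in\mathcal E_b$ have no common zero in some punctured neighbourhood of $0\in\mathbb C^2$. Then there are $\Delta\in\mathcal E_{a+b}$ and an integer $k$ with $\Delta(0)=1$ and $\mathfrak m^k\Delta\subset G_1\mathcal E+G_2\mathcal E$.*

*Proof.* If some $G_i(0)\ne0$, take $\Delta=G_i/G_i(0)$. Otherwise write $G=(G_1,G_2)^T$ and

$$G(z)-G(\eta)=M(z,\eta)(z-\eta),\qquad M_{il}(z,\eta)=\int_0^1\partial_lG_i\big(\eta+u(z-\eta)\big)\,du.$$

Let $\operatorname{Res}[g]$ be the local residue of $g(\eta)\,d\eta_1\wedge d\eta_2/(G_1(\eta)G_2(\eta))$ at $\eta=0$. We use three standard properties [14, Ch. 5, §1]:

- It is an integral over a compact cycle near $0$.
- It vanishes when $g$ lies in the local ideal $(G_1,G_2)$.
- By the transformation law, $\operatorname{Res}[\det M(0,\cdot)]=1$, since $G(\eta)=M(0,\eta)\eta$.

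Put $\Delta(z)=\operatorname{Res}[\det M(z,\cdot)]$. The growth bounds in $z$ are uniform for $\eta$ on the cycle. So $\Delta\in\mathcal E_{a+b}$ and $\Delta(0)=1$.

By Cramer's rule, for each multi-index $\alpha$,

$$(z^\alpha-\eta^\alpha)\det M(z,\eta)=\sum_{i=1}^2 g_i(z,\eta)\big(G_i(z)-G_i(\eta)\big),$$

where the $g_i$ are combinations of entries of $M$ with polynomial coefficients. Since the common zero is isolated, there is $k$ such that the local ideal contains every $\eta^\alpha$ with $|\alpha|=k$. Taking residues for these $\alpha$ gives $z^\alpha\Delta=\sum_iG_i\operatorname{Res}[g_i(z,\cdot)]$, and the coefficients lie in $\mathcal E$. ∎

**Lemma 5.** *Let the $P_j$ be as in Lemma 3, and let $J=I+\sum_jP_j\mathcal R$.*

*(a) For every $\epsilon>0$, the ideal $J$ has a nonzero element supported in $D_\epsilon$.*

*(b) There are $\Delta\in\mathcal E_{2m+1/2}$ and $k$ with $\Delta(0)=1$ and $\mathfrak m^k\Delta\subset J\mathcal E$.*

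*Proof.* (a) A prime ideal containing $J$ contains some $I_j$, and it also contains $P_j\notin I_j$. Its height is thus at least three, so $\mathcal R/J$ has Krull dimension at most $n-3$. Consequently the monomials with exponents $O(T)$ span a subspace of $\mathcal R/J$ of dimension $O(T^{n-3})$. By (3), the monomials indexed by $\Gamma_T\cap D_\epsilon$ are linearly dependent modulo $J$ for large $T$.

(b) Fix a small $\epsilon$, and take $0\ne Q_1\in J$ supported in $D_\epsilon$. Take a second such element $Q_2$ whose support has smaller diameter than that of every irreducible factor of $Q_1$. The convex hull of the support of a product is the sum of the convex hulls for its factors. Hence $Q_1$ and $Q_2$ are coprime.

*Common curves are lines.* Suppose that $\hat Q_1$ and $\hat Q_2$ vanish on a nonconstant analytic germ $z(u)$ with $z(0)=0$. Let $\gamma_1,\dots,\gamma_n$ be a basis of $\Gamma$, and put $y_a(u)=-2\pi i\,\gamma_a\cdot z(u)$.

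Ax's theorem [13] says that $\mathbb Q$-linearly independent series $y_1,\dots,y_n\in u\,\mathbb C[[u]]$ satisfy

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+1.$$

Our $y_a$ contribute at most $2$, since they are linear in $z_1(u),z_2(u)$. The kernel of $P\mapsto\hat P(z(u))$ is a prime ideal of $\mathcal R$ containing two coprime elements, so it has height at least two. The exponentials therefore contribute at most $n-2$.

It follows that the $y_a$ are $\mathbb Q$-linearly dependent. Thus the germ lies in a line $\gamma\cdot z=0$ with $0\ne\gamma\in\Gamma$.

Write $\hat Q_1=\lambda G$, where $\lambda=\prod_a l_a^{e_a}$ is a product of powers of nonproportional real linear forms, and no real linear form divides $G$. The product is finite because $\hat Q_1$ has finite order at $0$. By the preceding argument, $G$ and $\hat Q_2$ have no common curve through $0$. Lemma 4 gives $\Delta_1\in\mathcal E_{2\epsilon}$ and $k_1$ with

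$$\Delta_1(0)=1,\qquad \lambda\,\mathfrak m^{k_1}\Delta_1\subset J\mathcal E.\tag{5}$$

If $\lambda=1$, we are done.

*Removing the lines.* Fix $a$, and let $u$ be a real unit vector with $l_a(u)=0$. The group $u\cdot\Lambda_j$ is dense in $\mathbb R$ unless $u$ is parallel to a nonzero vector of $\Lambda_j$. In that exceptional case $u^2\in\zeta^{2j}\mathbb Q(i)$, with $u$ read as a complex number. Two exceptional indices $j,j'$ must satisfy $N\mid2(j-j')$, so there are at most two of them.

We can therefore choose $v_j\in\Lambda_j$ with $u\cdot v_j\ne0$ for all $j$ and $\sum_j|u\cdot v_j|\le2+\epsilon$. Put

$$E_a=\prod_j(1-[v_j])^m\in I.$$

Use coordinates $z=z'u+z''u^\perp$, and let $H_a$ be the Taylor polynomial of $\hat E_a$ in $z''$ of degree $e_a-1$. Its coefficients are exponential sums in $z'$ with frequencies of size at most $m(2+\epsilon)$. Hence

$$H_a\in\mathcal E_{m(2+\epsilon)},\qquad \hat E_a-H_a\in l_a^{e_a}\mathcal E,$$

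and $H_a$ is not identically zero on the line $l_a=0$.

The function $H=\sum_aH_a\lambda/l_a^{e_a}$ lies in $I\mathcal E+\lambda\mathcal E$, and it vanishes identically on none of these lines. Lemma 4, applied to $H$ and $\lambda\in\mathcal E_0$, gives $\Delta_2\in\mathcal E_{m(2+\epsilon)}$ and $k_2$ with

$$\Delta_2(0)=1,\qquad \mathfrak m^{k_2}\Delta_2\subset I\mathcal E+\lambda\mathcal E.$$

By (5), the function $\Delta=\Delta_1\Delta_2$ has the required properties when $\epsilon$ is small. ∎

**Completion of the proof.** Translation preserves the order of a filter, so we may assume $0\in K$. Take $P$ from Lemma 2, the $P_j$ from Lemma 3, and $\Delta$ and $k\ge1$ from Lemma 5.

Let $F_0$ be the product of the $m$-th powers of the Fourier transforms of the indicators of the cells $\zeta^j[0,1)^2$. Then $F_0(0)=1$, and $F_0$ vanishes to order $m$ on $Z\setminus\{0\}$. Let $q$ be its Taylor polynomial of degree $k-1$. The integral form of the remainder shows that $F_0-q\in\mathfrak m^k$. Therefore

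$$\Delta(F_0-q)=E+\sum_j\hat P_jG_j,\qquad E\in I\mathcal E,\quad G_j\in\mathcal E.$$

By a partition of unity, a compactly supported distribution is a finite sum of $\Lambda_j$-translates of distributions supported within $1/2$ of the cell $\zeta^j[0,1)^2$. Applying (F3) to these translations reduces $G_j$, modulo $I_j^m\mathcal E$, to an element of $\mathcal E_{m+3/2}$. Since $P_jI_j^m\subset I$, the change can be absorbed into $E$. Now put

$$F=\Delta q+\sum_j\hat P_jG_j=\Delta F_0-E.$$

The first expression shows that $F$ is the transform of a distribution supported in $K+D_{\rho-1/2}$. The second shows that $F(0)=1$ and that $F$ vanishes to order $m$ on $Z\setminus\{0\}$.

Convolve this distribution with a smooth bump of integral one supported in $D_{1/2}$. The resulting transform is nonzero at the origin, so multiplying it by a polynomial gives any prescribed Taylor coefficients of degree less than $m$. This does not enlarge the support or lower the order. Finally, take the real part of the filter, which preserves the order because $Z=-Z$. ∎

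### D. Proof of Theorem 2

Condition (2) is necessary by (1). For sufficiency, linearity follows once we treat a basis of the finite-dimensional space of admissible $w$.

We have $s^2/\sqrt N\le\prod_\ell4/\sqrt\ell\le C$, where $\ell$ runs through the odd primes dividing $t$. Hence $s\rho\le CR_*$. We can therefore fix an absolute constant $C_1\ge4$ such that

$$R_1=\max(R,R_*)+C_1\rho\quad\text{satisfies}\quad\pi R_1^2-s\pi(4\rho)^2>V.$$

Put $R_2=R_1+\rho$.

**Lemma 6.** *Let $X\subset\Gamma$ be a finite set covered by at most $s$ discs of radius $2\rho$, and let $x\in X$. There is $\nu\in I$, supported in $D_{R_2}\cup D(x,1)$, with $\nu(x)=1$ and $\nu=0$ on $X\setminus\{x\}$.*

*Proof.* Remove the concentric discs of radius $4\rho$ from the interior of $D_{R_1}$. The remaining open set $K$ has area greater than $V$, and $K+D_\rho$ misses $X$. Construct the $P_j$ and $J$ from this $K$.

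By Lemma 5(a), after translation and multiplication by a scalar, there is $Q\in J$ with $Q(x)=1$ whose support lies in $D(x,1)$ and misses $X\setminus\{x\}$. By (F3), we can write $Q=\nu+\sum_jP_jG_j$ with $\nu\in I$ and $\operatorname{supp}G_j\subset\Theta_j$. The sum over $j$ is supported in $K+D_\rho$, so $\nu$ is as required. ∎

**Step 1: the moments and the centre.** Theorem 1(b) gives a smooth filter $\varphi_0$ of order $m$ and radius $R_2$ whose moments are the common values in (2). By (1), the residual $w-\varphi_0|_Z$ has vanishing moments of degree less than $m$ on each $\Lambda_j$. Subtracting restrictions of elements of $I$ preserves this property.

Using Lemma 6 with $X=Z\cap D_{2\rho}$, we make the residual vanish on $D_{2\rho}$. It then splits into $N$ pieces, one on each $\Lambda_j$, each with vanishing moments. We show that each piece is the restriction to $Z$ of an element of $I$ supported in $D_{R_2+\rho}$. By rotation, it suffices to treat the piece on $\Lambda_0$. That piece is supported in

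$$\mathcal A=\{x\in\mathbb Z^2:\ \|x\|_\infty>\rho,\ |x|\le R_2\}.$$

**Step 2: reduction to finite differences.** For $a+b=m$, let $E_{ab}=(1-[1])^a(1-[i])^b$. These $m+1$ measures span all measures with vanishing moments of degree less than $m$ on the triangle $\{a+ib:a,b\in\mathbb Z_{\ge0},\ a+b\le m\}$.

This triangle contains $\tau$, $1+\tau$ and $i+\tau$. So, modulo the measures $[x]E_{ab}$, a measure on any one of $x+\tau$, $x+1+\tau$ and $x+i+\tau$ can be moved to either of the other two.

The set $\mathcal A$ is connected by nearest-neighbour steps: from any point, move inward to the square $\|x\|_\infty=\rho+1$ and then along it. Thus, modulo the $[x]E_{ab}$ with $x\in\mathcal A$, our piece can be moved to a single translate of $\tau$. There it must be zero, because its moments vanish. The piece is therefore a linear combination of these $[x]E_{ab}$.

**Step 3: realizing one finite difference.** Fix $x\in\mathcal A$ and $E=E_{ab}$. Let $L=L_0$, and let $W=W_0$ be as in Lemma 3. Each $v\in\operatorname{supp}E+\operatorname{supp}W$ is a sum of at most $ms$ powers of $\zeta$, so $|v|\le ms$ and $|L(v)|\le ms$. Put

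$$X=\{x\}\cup\{y-v:\ y\in Z,\ v\in\operatorname{supp}(EW),\ L(y-v)=x\}.$$

For such $y$ we have $|L(y)-x|\le ms<|x|$. Hence $L(y)\ne0$, and $y\in\Lambda_k$ for some $k\in U_0$. Since $L$ is an isometry on each of these $s$ lattices, $X$ is finite and is covered by $s$ discs of radius $2ms$.

Take $\nu$ from Lemma 6, and let $\nu'$ be its restriction to $L^{-1}(x)$. We have $\nu'\in I_k^m$ for $k\notin U_0$, $W\in I_k^m$ for $k\in U_0\setminus\{0\}$, and $E\in I_0^m$. Therefore $EW\nu'\in I$. It is supported in $D_{R_2+\rho}$, and by the choice of $X$,

$$(EW\nu')(y)=(EW)(y-x)\qquad(y\in Z).$$

Suppose that $y=x+v_0+v_1\in Z$, with $v_0\in\operatorname{supp}E$ and $v_1\in\operatorname{supp}W$. As above, $y\in\Lambda_k$ for some $k\in U_0$. In the direct sum of Lemma 1, the $\Lambda_0$-component of $y$ is $x+v_0\ne0$. This forces $k=0$ and $v_1=0$. Directness also gives $W(0)=1$. Hence $EW\nu'$ agrees with $[x]E$ on $Z$.

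**Step 4: smoothing.** Combining these steps gives $\mu\in I$, supported in $D_{R_2+\rho}$, with $\mu|_Z=w-\varphi_0|_Z$. Taking its real part, we may assume that $\mu$ is real. Let $\beta$ be a smooth bump with $\beta(0)=1$. If its support is small enough, then $\mu*\beta=\mu$ on the discrete set $Z$. The filter $\varphi_0+\mu*\beta$ has all the required properties. ∎

### E. Proof of Theorem 3

For $X\subset\mathbb R^2\setminus\{0\}$, let $\kappa(X)$ be the infimum of the $R$ for which $D_R$ carries a probability measure whose Fourier transform vanishes on $X$. Convolution shows that $\kappa(X\cup X')\le\kappa(X)+\kappa(X')$.

It suffices to prove that $\kappa(Z\setminus\{0\})\le CN^{7/8}(\log N)^{1/8}$. An $m$-fold convolution followed by smoothing then gives the theorem. For bounded $N$ the convolution of the unit cells suffices, so assume that $N$ is large.

**Low frequencies.** The nonzero points of $Z$ lie on circles of radii $\sqrt k$, with $k$ a positive integer. If $c_0$ is the first positive zero of the Bessel function $J_0$, the uniform measure on the circle of radius $c_0/(2\pi\sqrt k)$ has transform zero on $|\xi|=\sqrt k$. Summing these radii gives

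$$\kappa\big(Z\cap D_H\setminus\{0\}\big)\le CH.\tag{6}$$

**Sparse sets.** Suppose that $X\subset\{|\xi|\ge d\}$, and that each square of the grid $d\mathbb Z^2$ contains at most $b$ points of $X$, where $b\ge1$. Then

$$\kappa(X)\le Cb/d.\tag{7}$$

To prove this, scale to $d=1$. Greedy colouring of the pairs $\pm\xi$ splits $X\cup(-X)$ into at most $Cb$ symmetric sets $Y$ such that $Y\cup\{0\}$ is $1$-separated. It remains to show that $\kappa(Y)\le C$.

A sufficiently large fixed dilation of a smooth even probability density gives $\beta$, supported in $D_C$, with

$$\sum_{\eta\in(Y\cup\{0\})\setminus\{\xi\}}|\hat\beta(\xi-\eta)|\le\tfrac13\qquad(\xi\in Y\cup\{0\}).$$

By a Neumann series, the equations $\sum_{\eta\in Y}c_\eta\hat\beta(\xi-\eta)=\hat\beta(\xi)$, $\xi\in Y$, have a real even solution with $\sum|c_\eta|\le1/2$. The function

$$\beta(x)\Big(1-\sum_{\eta\in Y}c_\eta e^{2\pi i\eta\cdot x}\Big)$$

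is at least $\beta(x)/2$, and its transform vanishes on $Y$. Normalizing it proves (7).

**A fourth moment.** Let $f(x)=N^{-1}\sum_{j<N}e^{2\pi i x\cdot\zeta^j}$. We claim that for every $x_0$,

$$\int_{D(x_0,N)}|f|^4\le C\log N.\tag{8}$$

Majorize the indicator of the disc by a nonnegative function of integral $O(N^2)$ with spectrum in $D_{1/N}$. The integral is then at most $CN^{-2}$ times the number of quadruples $0\le a,b,c,d<N$ with $|\zeta^a+\zeta^b-\zeta^c-\zeta^d|\le1/N$. We have

$$\zeta^a+\zeta^b=2\cos\frac{\pi(a-b)}{4N}\;e^{i\pi(a+b)/(4N)}.$$

Comparing arguments and moduli gives $|a+b-c-d|\le C$ and $|(a-b)^2-(c-d)^2|\le CN$. There are $O(N)$ choices of the two sums. Factoring the difference of squares shows that there are $O(N\log N)$ choices of the two differences. This proves (8).

**Crowded cells.** Put $\delta=(\log N/N)^{1/8}$ and $H=N\delta$. Call the squares of the grid $\delta\mathbb Z^2$ *cells*. Define

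$$G(x)=\sum_{k\in\mathbb Z[i],\ 0<|k|\le1/\delta}|f(\bar kx)|.$$

On any square $\Omega$ of side $H$, Minkowski's inequality, a change of variables and (8) give

$$\int_\Omega G^4\le C\log N\Big(\sum_{0<|k|\le1/\delta}|k|^{-1/2}\Big)^4\le C\delta^{-6}\log N.\tag{9}$$

A multiple of a product of Fejér kernels gives a $\mathbb Z^2$-periodic trigonometric polynomial $g\ge0$ with frequencies $|k|\le1/\delta$, with $g\ge1$ within distance $2\delta$ of $\mathbb Z^2$, and with mean $g_0\le C\delta^2$. All its Fourier coefficients have modulus at most $g_0$.

A cell contains at most one point of each lattice. If it contains $b$ points of $Z$, then every $x$ in it satisfies

$$b\le\sum_jg(\zeta^{-j}x)\le Ng_0\big(1+G(x)\big).$$

Call the cell *crowded* if $b>2Ng_0$. On a crowded cell $G\ge b/(2Ng_0)>1$, so $b\le CN\int_{\text{cell}}G^4$. By (9), the crowded cells in one square of the grid $H\mathbb Z^2$ contain at most $CN\delta^{-6}\log N$ points in total.

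Split $Z\setminus\{0\}$ into the points in $D_H$, the remaining points in uncrowded cells, and the remaining points in crowded cells. Apply (6) to the first set, (7) with $d=\delta$ to the second, and (7) with $d=H$ to the third. We obtain

$$\kappa(Z\setminus\{0\})\le C\big(N\delta+\delta^{-7}\log N\big)\le CN^{7/8}(\log N)^{1/8}.\qquad∎$$

### F. Proof of Theorem 4

Assume (i). Replace $r$ by its Taylor polynomial of degree $m-1$ at $y$. By (1), the layers $\Psi_h$ and $\Psi$ agree on this polynomial. The remainder is at most $M(Rh)^m/m!$ on the receptive field, where $R$ is the radius of $\varphi$. Hence $\Psi_h[r]-\Psi[r]=O(h^m)$ uniformly in $y$. Since $\Psi$ is equivariant, (ii) follows. The same argument applies to each term of $\Phi_h$ and $\Upsilon_h$.

If $\varphi\ge0$ and $\int\varphi=1$, then the weights of both $\Psi_h$ and $\Psi$ are nonnegative with total mass one. Their outputs differ by at most $2M(Rh)^m/m!$, which gives the stated bound on $\varepsilon_h(r)$.

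Clearly (ii) implies (iii). Now assume (iii). Let $\tilde A$ be the rotation by $2\pi/t$, fix $l\in\mathbb Z^2$, and put $y=hl$. Suppose that $r$ agrees near the origin with a homogeneous polynomial of degree $d<m$. For small $h$, the difference in the definition of $\varepsilon_h(r)$ equals $h^d$ times its value for that polynomial at $h=1$. By (iii), this value is zero. By linearity, the difference at $h=1$ vanishes for every polynomial of degree less than $m$.

Put $x=\tilde A^{-1}l$ and $B=\tilde A^{-1}A$. Applying this to $r(z)=q(x-z)$ with $\deg q<m$ gives

$$\sum_{k\in\mathbb Z^2}\varphi\big(B^{-1}(x-k)\big)\,q(x-k)=\sum_{k\in\mathbb Z^2}\varphi(A^{-1}k)\,q(\tilde A^{-1}k).$$

The right side does not depend on $l$. The left side is continuous and $\mathbb Z^2$-periodic in $x$, and $\mathbb Z^2+\tilde A^{-1}\mathbb Z^2$ is dense. So the left side is constant, and therefore equal to its mean. As $B$ and $q$ vary, this is (1). Hence $\varphi$ has order $m$. ∎
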